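# Second-Order Statistics of Weights Suffice for PAC-Bayesian Adversarial Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian analyses of adversarial training usually take the posterior to be Gaussian, so that only the mean and second-order statistics of the weights enter the bound. We determine how much this restriction can cost, under any threat model, for classifiers that are linear in their randomized weights. Every posterior at KL divergence $k$ from a spherical Gaussian prior can be replaced by a correlated Gaussian whose adversarial margin loss is at most $2+\xi$ times as large, plus $\eta$. For fixed $\xi,\eta>0$, its divergence from a rescaled prior is $O(k\ln k/\ln\ln k)$. The bound does not depend on the number of weights, the sample size, the margin or the attack radius. Both the factor $2$ and the order $k\ln k/\ln\ln k$ are optimal. One Gaussian handles all convex surrogate losses at once, without the factor $2$. For a log-concave posterior, its own mean and correlation matrix give divergence $O(k\ln k)$. In contrast, diagonal and Kronecker-factored covariances can require divergence $e^{\Omega(k)}$.

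## 1. Introduction

Small input perturbations can change the predictions of a neural network. Adversarial training [23] counters them by minimizing a worst-case loss, but robustness on the training set need not carry over to new data. The PAC-Bayesian framework controls this gap. It treats the weights as random and charges for the KL divergence between their posterior distribution and a prior.

The framework allows any posterior, but explicit bounds typically use a Gaussian with independent coordinates [12, 25, 30]. Jin et al. [16] dropped the independence and argued that the weight correlation matrix is central to adversarial generalization. Their analysis leaves two questions open. Are correlations ever *needed* for a good bound? The correlation terms in their bound are smallest at the identity matrix. And are correlations *enough*, or could a non-Gaussian posterior certify much more?

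We answer both questions for models that are linear in the randomized weights. These include last-layer models, kernel models and linearized networks. Write $Q(L)$ for the empirical adversarial margin loss of a posterior $Q$. Our main result (Thm. 3.8) turns **any** $Q$ with $\mathrm{KL}(Q\|P)\le k$ into a Gaussian $G$ with

$$G(L)\le(2+\xi)\,Q(L)+\eta,\qquad \mathrm{KL}(G\|P')=O_\xi\!\Big(k\,\frac{\ln (k/\eta)}{\ln\ln (k/\eta)}\Big).$$

Here $P'$ is the prior with its variance reduced by a factor depending only on $k,\xi,\eta$. So optimizing a mean and a covariance competes with optimizing over all probability measures (Cor. 3.9).

The proof, in Sec. 3, has two parts. We first construct one Gaussian that matches $Q$ on all convex losses (Thm. 3.4). We then reduce the non-convex margin loss to that case. Sec. 4 shows that for log-concave posteriors one may use the posterior's own correlation matrix. Sec. 5 proves matching lower bounds for the main result, and shows that removing correlations can cost exponentially.

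We remark that $G$ need not be close to $Q$ as a distribution, and that $Q$ may be multimodal and non-smooth. This separates our result from Bernstein–von Mises approximations. Our constants are large and not optimized. Nonlinear networks are covered only in the sense of Remark 1.

## 2. Preliminaries

**Basic Notation.** The weights form a vector $w\in\mathbb R^N$. Let $P_\sigma=\mathcal N(0,\sigma^2I)$, $P=P_1$ and $g\sim P$. For a law $Q$, we write $\bar w_Q$ for its mean, $C_Q$ for its covariance, $Q(F)=\mathbb E_QF$, and $Q|_K$ for $Q$ conditioned on $K$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Constants $c,C>0$ are universal, and $C_\xi$ depends only on $\xi$. Throughout, $k\ge1$, $\eta\in(0,1]$, and

$$\Lambda(x)=\frac{\ln(49x)}{\ln\ln(49x)}\qquad(x\ge1).$$

Proofs take $\sigma=1$, by scaling. If $Q_0$ is $Q$ translated to mean zero, then

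$$\mathrm{KL}\big(\mathcal N(b,\Sigma/\lambda)\,\|\,P_{1/\sqrt\lambda}\big)=\tfrac\lambda2|b|^2+\mathrm{KL}(\mathcal N(0,\Sigma)\|P),\tag{1}$$

$$\begin{aligned}\mathrm{KL}(Q\|P)&=\tfrac12|\bar w_Q|^2+\mathrm{KL}(Q_0\|P)\\&=\mathrm{KL}(Q\|\mathcal N(\bar w_Q,C_Q))+\mathrm{KL}(\mathcal N(\bar w_Q,C_Q)\|P).\end{aligned}\tag{2}$$

**Margin Loss.** The class scores are $f_w(\mathbf s)=f_0(\mathbf s)+J(\mathbf s)w$, with arbitrary fixed maps $f_0$ and $J$. The adversary may replace $\mathbf s$ by any point of an arbitrary set $\mathcal B(\mathbf s)$. For a sample $(\mathbf s_i,y_i)_{i\le m}$ drawn i.i.d. from $\mathcal D$ and a margin $\gamma\ge0$, put

$$K_i=\Big\{w:\ f_w(\mathbf s')[y_i]>\gamma+\max_{j\ne y_i}f_w(\mathbf s')[j]\ \text{ for all }\mathbf s'\in\mathcal B(\mathbf s_i)\Big\},$$

$$L(w)=\frac1m\sum_{i=1}^m\mathbf 1\{w\notin K_i\}.$$

Let $L_{\mathcal D}$ be the population version of $L$. Each $K_i$ is convex, and this is all that our upper bounds use. Our posteriors have densities, so we may replace each $K_i$ by its closure.

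A *convex loss* is a lower semicontinuous convex function $F:\mathbb R^N\to[0,\infty]$. The adversarial cross-entropy of a sample is an example.

**Gaussian Transport.** Suppose $d\mu/dP$ is log-concave. The optimal transport map $T$ from $P$ to $\mu$ is then the gradient of a convex function and is $1$-Lipschitz [6, 13]. Moreover $\mathbb E|T(g)-g|^2\le2\,\mathrm{KL}(\mu\|P)$ [29]. The Lipschitz property implies that $C_\mu\preceq I$ and that $\mu$ obeys the Gaussian isoperimetric inequality.

## 3. Adversarial Generalization Bound

Fix $\sigma>0$ and $\xi,\delta\in(0,1)$. The PAC-Bayesian theorem [24] states that, with probability at least $1-\delta$, every posterior $Q$ satisfies

$$Q(L_{\mathcal D})\le(1+\xi)Q(L)+C_\xi\,\frac{\mathrm{KL}(Q\|P_\sigma)+\ln(1/\delta)}{m}.\tag{3}$$

We compare the best Gaussian in (3) with the best $Q$.

### 3.1. Second-Order Statistics for Convex Losses

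**Definition 3.1.** Write $G\sqsubseteq_\eta Q$ if $G(\min(F,1))\le Q(F)+\eta$ for every convex loss $F$.

This relation is invariant under invertible affine maps. The truncation is necessary, since $Q$ may have bounded support while $F=\infty$ outside it.

The first lemma moves any posterior into a convenient position without increasing any convex loss.

**Lemma 3.2.** *Let $Q$ be centered with $\mathrm{KL}(Q\|P)<\infty$, and let $\alpha\in(0,1)$. There are a centered law $\nu$ and a nondegenerate Gaussian $N_\Sigma=\mathcal N(0,\Sigma)$ such that:*

1. *$\nu(F)\le Q(F)$ for every convex loss $F$;*
2. *$d\nu/dN_\Sigma$ is log-concave and $C_\nu\succeq(1-\alpha)\Sigma$;*
3. *$\mathrm{KL}(\nu\|N_\Sigma)+\alpha\,\mathrm{KL}(N_\Sigma\|P)\le\mathrm{KL}(Q\|P)$.*

The second lemma compares a law in this position with a Gaussian. The dimension does not appear in it.

**Lemma 3.3.** *Let $\mu$ be centered, with $d\mu/dP$ log-concave, $\mathrm{KL}(\mu\|P)\le k$ and $C_\mu\succeq(1-\alpha)I$, where $0<\alpha\le e^{-16}$. Then $\mathcal N(0,I/\lambda)\sqsubseteq_\eta\mu$ whenever*

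$$\lambda\ge256\,\frac{\ln(49k/(\alpha\eta))}{\ln(1/\alpha)}.$$

The proofs are in Appendices A and B. Together the lemmas give our first theorem.

**Theorem 3.4.** *Let $\mathrm{KL}(Q\|P_\sigma)\le k$ and $\lambda\ge e^{16}\Lambda(k/\eta)$. There is a Gaussian $G$ with mean $\bar w_Q$ such that*

$$G\sqsubseteq_\eta Q\qquad\text{and}\qquad\mathrm{KL}(G\|P_{\sigma/\sqrt\lambda})\le\lambda k.$$

**Proof 3.4.** Put $\ell=\ln(49k/\eta)$ and $\alpha=e^{-16}\ell^{-1/2}$. Since $\ln\ell\le\sqrt\ell$, we have $1/\alpha\le\lambda$. The threshold in Lem. 3.3 is at most $256(1+2\Lambda(k/\eta))\le\lambda$.

Apply Lem. 3.2 to $Q_0$, and Lem. 3.3 to the image of $\nu$ under $\Sigma^{-1/2}$. This gives $G=\mathcal N(\bar w_Q,\Sigma/\lambda)\sqsubseteq_\eta Q$. By (1) and (2), the divergence of $G$ is at most

$$\tfrac\lambda2|\bar w_Q|^2+\mathrm{KL}(Q_0\|P)/\alpha\le\lambda k.\qquad\square$$

### 3.2. Second-Order Statistics for the Margin Loss

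The loss $L$ is not convex, and different draws from $Q$ may err on different samples. Nevertheless, $Q$ can be replaced by the prior conditioned on a single convex set. In the next two lemmas, $0<\xi\le1/10$.

**Lemma 3.5.** *Let $\mathrm{KL}(Q\|P)\le k$ and $Q(L)\le r$, where $0<r\le2$. There is a closed convex set $K_0$ with $\ln(1/P(K_0))\le9k/\xi^2$ and $P|_{K_0}(L)\le(1+4\xi)r$.*

**Proof 3.5.** Let $A=\{L\le(1+\xi)r\}$. Markov's inequality gives $Q(A)\ge\xi/2$. Data processing gives $k\ge Q(A)\ln(1/P(A))-\ln2$. Hence $\ln(1/P(A))\le4k/\xi$.

For closed convex $K$ of positive measure, define

$$\Psi(K)=\frac{P(A\cap K)^{1+\xi}}{P(K)}\le P(K)^\xi .$$

Choose $K_0$ with $\Psi(K_0)\ge(1-\xi r)\sup\Psi$. Comparing with $K=\mathbb R^N$ gives $P(K_0)^\xi\ge\frac12P(A)^{1+\xi}$, which proves the first claim.

Let $\nu=P|_{A\cap K_0}$. Comparing with the convex set $K_0\cap K_i$ gives

$$P|_{K_0}(K_i)\ge(1-\xi r)\,\nu(K_i)^{1+\xi}\ge1-\xi r-(1+\xi)\,\nu(K_i^c).$$

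This also holds when $K_0\cap K_i$ is null. Averaging over $i$ yields $P|_{K_0}(L)\le\xi r+(1+\xi)^2r\le(1+4\xi)r$. $\square$

Next we arrange that the posterior mean lies well inside every convex set that carries a clear majority of the mass.

**Lemma 3.6.** *Let $K_0$ be closed and convex, with $\ln(1/P(K_0))\le k_0$ and $P|_{K_0}(L)\le r_0$, where $k_0\ge1$ and $r_0>0$. There is a Gaussian $H=\mathcal N(b,S)$ such that $\mu=H|_{K_0}$ satisfies*

$$\mu(L)\le(1+3\xi)r_0,\qquad\mathrm{KL}(\mu\|P)\le C_\xi k_0 .$$

*Moreover, every closed convex $K$ with $\mu(K^c)<\frac12-2\xi$ contains the ellipsoid $\{w:|S^{-1/2}(w-\bar w_\mu)|\le\xi\}$.*

**Proof 3.6.** Put $a=\xi^2/(4\ln(1+\xi^{-4}))$. For a nondegenerate Gaussian $H$, define

$$\Phi(H)=\frac{k_0}{\xi r_0}H|_{K_0}(L)+\mathrm{KL}(H|_{K_0}\|H)+a\,\mathrm{KL}(H|_{K_0}\|P).$$

Choose $H$ with $\Phi(H)\le\inf\Phi+\xi^2/8$. Comparing with $P$ gives $\Phi(H)\le k_0(1/\xi+3)$. This proves the two displayed bounds.

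Fix a unit vector $e$. For $w\sim\mu$, let $X=\langle e,S^{-1/2}(w-b)\rangle$ and $Y=X+\xi^2Z$, with $Z$ an independent standard normal variable. Let $\pi$ be the law of $Y$. Under $w\sim H$, the same observation would have law $\pi_0=\mathcal N(0,1+\xi^4)$.

Conditioning on $Y=y$ turns $H$ into a nondegenerate Gaussian $H^y$, and turns $\mu$ into $H^y|_{K_0}$. The chain rule for relative entropy gives

$$\mathbb E_{y\sim\pi}\Phi(H^y)=\Phi(H)-\mathrm{KL}(\pi\|\pi_0)+a\,I(w;Y).$$

Since $\operatorname{Var}X\le1$, the mutual information $I(w;Y)$ is at most $\frac12\ln(1+\xi^{-4})$. The left side is at least $\inf\Phi$, so $\mathrm{KL}(\pi\|\pi_0)\le\xi^2/4$.

It follows that $|\mathbb EX|\le\xi$. By Pinsker's inequality, $\pi$ and $\pi_0$ are within total variation distance $\xi/2$. Therefore

$$\mu(X-\mathbb EX\ge\xi)\ge\pi([3\xi,\infty))-\mathbb P(\xi^2Z>\xi)\ge\tfrac12-1.2\xi-\tfrac\xi2-\xi^2\ge\tfrac12-2\xi .$$

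As $e$ was arbitrary, every closed halfspace meeting the ellipsoid has mass at least $\frac12-2\xi$. If $K$ misses a point of the ellipsoid, then $K^c$ contains such a halfspace. $\square$

**Lemma 3.7.** *Let $\mathcal N(b,\Sigma)\sqsubseteq_\eta\mu$. Suppose a closed convex set $K$ contains the ball of radius $\varrho$ about $b$ in some norm, and let $d_K$ be the distance to $K$ in that norm. Then, for $\theta=\varrho/(1+\varrho)$,*

$$\mathcal N(b,\theta^2\Sigma)(K^c)\le\mu(d_K)+\eta .$$

**Proof 3.7.** If $d_K(w)\le1$, write $w=x+z$ with $x\in K$ and $\|z\|\le1$. Then $b+\theta(w-b)=\theta x+(1-\theta)(b+\varrho z)\in K$. Now apply Def. 3.1 to $F=d_K$. $\square$

These lemmas lead to the main result.

**Theorem 3.8.** *For every $\xi\in(0,1)$ there is $C_\xi$ with the following property. Let $K_1,\dots,K_m$ be any convex sets, let $Q$ be any law with $\mathrm{KL}(Q\|P_\sigma)\le k$, and let $\lambda\ge C_\xi\Lambda(k/\eta)$. Then some Gaussian $G$ satisfies*

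$$G(L)\le(2+\xi)\,Q(L)+\eta,\qquad\mathrm{KL}(G\|P_{\sigma/\sqrt\lambda})\le C_\xi\lambda k.$$

**Proof 3.8.** Take $\xi\le1/10$ and $r=Q(L)+\eta$. Lems. 3.5 and 3.6 give $\mu$ and $S$ with

$$\mu(L)\le(1+3\xi)(1+4\xi)r,\qquad\mathrm{KL}(\mu\|P)\le k_1:=C'_\xi k.$$

Let $\theta=\xi/(1+\xi)$. For $C_\xi$ large enough, Thm. 3.4 applies to $\mu$ with $\theta^2\lambda$ in place of $\lambda$. It gives $\mathcal N(\bar w_\mu,\Sigma)\sqsubseteq_\eta\mu$ with divergence at most $\theta^2\lambda k_1$. Set $G=\mathcal N(\bar w_\mu,\theta^2\Sigma)$. By (1), $\mathrm{KL}(G\|P_{1/\sqrt\lambda})\le\lambda k_1$.

Let $p_i=\mu(K_i^c)$, and suppose first that $p_i<\frac12-2\xi$. In the norm $|S^{-1/2}\cdot|$, Gaussian isoperimetry gives $\mu(d_{K_i}>u)\le p_ie^{-u^2/2}$. Hence $\mu(d_{K_i})\le2p_i$, and Lems. 3.6 and 3.7 give $G(K_i^c)\le2p_i+\eta$.

For every other $i$, we have $G(K_i^c)\le1\le2p_i/(1-4\xi)$. Averaging over $i$,

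$$G(L)\le\frac{2(1+3\xi)(1+4\xi)}{1-4\xi}\,(Q(L)+\eta)+\eta .$$

Rescaling $\xi$ and $\eta$ by universal constants finishes the proof. $\square$

**Corollary 3.9.** *Fix $\sigma,\xi,\delta$. There is a data-independent $\sigma'>0$ such that, with probability at least $1-\delta$, a Gaussian $\widehat G$ obtained by minimizing a bound of the form (3) with prior $P_{\sigma'}$ satisfies*

$$\widehat G(L_{\mathcal D})\le\inf_Q\Big\{(2+\xi)\,Q(L)+C_\xi\frac{\Lambda(m)\,(1+\mathrm{KL}(Q\|P_\sigma))+\ln(1/\delta)}{m}\Big\}.$$

*The infimum is over all probability measures.*

**Proof 3.9.** Use $\xi/4$ in both (3) and Thm. 3.8, and minimize over Gaussians to within $1/m$. Only $Q$ with $k=1+\mathrm{KL}(Q\|P_\sigma)\le m$ matter. For $\eta=1/m$ we then have $\Lambda(k/\eta)\le2\Lambda(m)$. So a single $\lambda=2C_{\xi/4}\Lambda(m)$, with $\sigma'=\sigma/\sqrt\lambda$, serves all such $Q$. $\square$

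**Remark 1.** If $f_0=0$ and $\gamma=0$, the sets $K_i$ are cones. Rescaling $G$ then gives Thm. 3.8 with the *original* prior.

For a nonlinear network, one may take $K_i$ to be any convex set of weights on which the network is robustly correct at $\mathbf s_i$. Norm-based perturbation conditions provide such sets. Then $G(L)$ bounds the empirical adversarial loss of the actual network, and $Q(L)$ is the loss of $Q$ as certified by these sets.

## 4. Estimation from Posterior Statistics

The covariance in Thm. 3.8 comes from a variational problem. One of the estimators in [16] instead takes the correlations of sampled weights. We now show that the exact posterior correlations are a valid choice whenever the posterior is log-concave. This covers every Gibbs posterior $Q\propto e^{-\beta F}P_\sigma$ of a convex adversarial loss.

This section alone uses two recent preprints. Let $X\sim\mu$ be log-concave, with mean $0$ and covariance $I$.

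- **Third moments** [19]. For every unit $u$, $\|\mathbb E\langle X,u\rangle XX^\top\|_F^2\le8$.
- **The KLS theorem** [4]. For a universal $\psi$, every set $K$ with $\mu(K^c)\le\frac12$ satisfies $\mu(\operatorname{dist}(\cdot,K)>u)\le e^{-u/\psi}\mu(K^c)$ for $u>0$.

**Theorem 4.1.** *Let $Q$ be log-concave with $\mathrm{KL}(Q\|P_\sigma)\le k$, and let $\lambda\ge C\ln(2k/\eta)$. Then $G=\mathcal N(\bar w_Q,C_Q/\lambda)$ satisfies*

$$\mathrm{KL}(G\|P_{\sigma/\sqrt\lambda})\le\lambda k,\qquad G\sqsubseteq_\eta Q,\qquad G(L)\le3\,Q(L)+\eta .$$

**Proof 4.1.** The first claim follows from (1) and (2). The second is proved in Appendix C.

For the third, use coordinates in which $Q$ has mean $0$ and covariance $I$. Each one-dimensional marginal has density at most $1$ and gives mass at least $1/e$ to $[0,\infty)$ [22]. So $Q(K_i^c)<1/3$ forces $K_i$ to contain the centered ball of radius $1/e-1/3$.

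In the norm $|\cdot|/\psi$, the KLS theorem gives $Q(d_{K_i})\le Q(K_i^c)$. Apply Lem. 3.7 with $\varrho=(1/e-1/3)/\psi$ and the second claim at $\theta^2\lambda$, enlarging $C$. This gives $G(K_i^c)\le Q(K_i^c)+\eta$. For the remaining $i$, $G(K_i^c)\le1\le3Q(K_i^c)$. $\square$

**Remark 2.** This Gaussian has exactly the mean and correlation matrix of $Q$. All variances are divided by the same number, and no higher-order information is used.

## 5. Tightness Results

All examples below are binary linear classifiers with $\gamma=0$. Their losses are invariant under positive scaling of $w$. It therefore suffices to prove each lower bound for the prior $P$.

**Lemma 5.1.** *Let $G$ be Gaussian on $\mathbb R^n$ with $\mathrm{KL}(G\|P)\le D$. Then $\mathbb E_G|w|^2\le2n+4D$, and $\mathbb E_G\langle u,w\rangle^2\le2+4D$ for unit $u$. If $D\le n/64$, then*

$$G\big(\|w\|_\infty\le c_1\sqrt{\ln n}\big)=o(1)$$

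*uniformly as $n\to\infty$, for a universal $c_1\in(0,1)$.*

**Proof 5.1.** Write $w=b+\Sigma^{1/2}g$. Since $x^2-1-2\ln x\ge(x-1)^2$, we have

$$\mathbb E|w-g|^2=|b|^2+\|\Sigma^{1/2}-I\|_F^2\le2D .$$

This gives the moment bounds.

If $D\le n/64$, at least $n/2$ indices satisfy $|\Sigma^{1/2}e_i-e_i|\le1/4$. These coordinates of $\Sigma^{1/2}g$ have standard deviations at most $5/4$ and pairwise $L^2$ distances at least $\sqrt2-\frac12$. Sudakov's minoration and Gaussian concentration prove the last claim for $b=0$. Anderson's inequality extends it to all $b$. $\square$

**Theorem 5.2.** *For each statement below and arbitrarily large $k$, there are a classification problem and a posterior $Q$ with $\mathrm{KL}(Q\|P)\le k$ for which the statement holds for every $\sigma>0$.*

1. *(The order is optimal.) $Q(L)=0$, but every Gaussian with $G(L)\le\frac12$ has $\mathrm{KL}(G\|P_\sigma)\ge ck\ln k/\ln\ln k$.*
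2. *(The factor 2 is optimal.) For a given $\xi\in(0,\frac14)$, $Q(L)\le\frac12+\xi$, but every Gaussian with $G(L)\le1-\xi$ has $\mathrm{KL}(G\|P_\sigma)\ge k^{1+c\xi^3}$.*
3. *(General correlations are necessary.) The weights form an $h\times h$ matrix and $Q(L)=0$. Every Gaussian with $G(L)\le\frac14$ whose covariance is diagonal, or a Kronecker product of two $h\times h$ matrices, has $\mathrm{KL}(G\|P_\sigma)\ge ce^{2k}$.*

**Proof 5.2.** Write $D=\mathrm{KL}(G\|P)$. All labels are positive.

(1) Put $q=k/3$, $n=\lceil q\ln q\rceil$ and $a=\sqrt{2\ln(n/q)}$. Use the score $w_0+\langle w',\mathbf s\rangle$, the single sample $0\in\mathbb R^n$, and an $\ell_1$ attack of radius $\sqrt q/a$. Then

$$K_1=\{w_0>\sqrt q\,\|w'\|_\infty/a\}.$$

For large $q$,

$$P(K_1)\ge\mathbb P(g_1>\sqrt q)\,(1-q/n)^n\ge e^{-k},$$

so we take $Q=P|_{K_1}$.

If $D>n/64$, we are done. Otherwise Lem. 5.1 and Markov's inequality give a point of $K_1$ with $w_0^2\le8+16D$ and $\|w'\|_\infty>c_1\sqrt{\ln n}$. Hence

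$$8+16D\ge c_1^2q\ln n/a^2\ge cq\ln q/\ln\ln q .$$

(2) Put $\vartheta=c_1^2\xi^3/12$ and $a=\sqrt{2\vartheta\ln n}$. Use the score $\langle w,\mathbf s\rangle$, the samples $e_1,\dots,e_n$, and an $\ell_1$ attack of radius $\xi/a$. Then $K_i=\{w_i>\xi\|w\|_\infty/a\}$.

For large $n$, the law $Q=P|_{[-a,a]^n}$ has divergence at most $k=2n^{1-\vartheta}$. Its loss is at most $Q(w_1\le\xi)\le\frac12+\xi$.

Suppose $D\le n/64$. Outside an event of probability $o(1)$, $w\in K_i$ requires $w_i>R:=c_1\xi/\sqrt{2\vartheta}$. As $\mathbb E|w|^2\le3n$, we get

$$1-G(L)\le3/R^2+o(1)=\xi/2+o(1).$$

So $G(L)\le1-\xi$ forces $D>n/64\ge k^{1+\vartheta}$ for large $n$.

(3) Let $h$ be a power of two with $N=h^2\ge e^{2k}$, and let $O$ be an orthogonal matrix with entries $\pm h^{-1/2}$. Put $u=\mathrm{vec}(O)/\sqrt h$, and choose a unit $v\perp u$. Use the two samples $\varepsilon v\pm u$, with $\varepsilon=4e^{-k}$ and no attack. The set

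$$K=K_1\cap K_2=\{|\langle w,u\rangle|<\varepsilon\langle w,v\rangle\}$$

has $P(K)=\arctan(\varepsilon)/\pi\ge e^{-k}$. Take $Q=P|_K$.

For diagonal $\Sigma$, we have $u^\top\Sigma u=\operatorname{tr}\Sigma/N$. For $\Sigma=A\otimes B$, we have $u^\top\Sigma u=\operatorname{tr}(O^\top BOA)/h$. In both cases the AM–GM inequality gives $u^\top\Sigma u\ge x:=(\det\Sigma)^{1/N}$.

We may assume $D\le N$. Since $D\ge\frac N2(x-1-\ln x)$, we get $x\ge e^{-3}$. So $\langle w,u\rangle$ has density at most $2$.

Now $G(L)\le\frac14$ implies $G(K)\ge\frac12$. By Lem. 5.1, $|\langle w,u\rangle|\le2\varepsilon\sqrt{2+4D}$ with probability at least $\frac14$. Thus $\frac14\le8\varepsilon\sqrt{2+4D}$, which gives $D\ge ce^{2k}$. $\square$

Part 1 also shows that Thm. 3.4 is sharp for fixed $\eta\le\frac12$: take $F=0$ on the closure of $K_1$ and $F=\infty$ elsewhere.

## 6. Related Work

Earlier work falls into three groups.

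The first derives bounds from a chosen Gaussian family. Spherical posteriors give margin bounds for linear classifiers [18], for networks [25] and for adversarial losses [12, 30]. Diagonal covariances are optimized in [9], and their limitations are studied empirically in [28]. Correlated perturbations appear in [16], and their covariance is optimized in [31]. These bounds do not compare the best Gaussian with an arbitrary posterior. To our knowledge, Thm. 3.8 is the first dimension-free comparison of this kind.

The second studies Gaussian variational inference. Alquier et al. [1] give conditions under which it retains the convergence rates of Gibbs posteriors. Katsevich and Rigollet [17] prove accurate approximation for smooth posteriors when the squared dimension is small compared with the sample size. Our comparison holds for each sample and each posterior, in any dimension.

The third is convex geometry, which contains the closest mathematics. Following Eldan and Lehec [11], Bizeul and Klartag [3] compare gauges of isotropic log-concave and Gaussian vectors. Paouris and Pathak [26] obtain the optimal dilation $\sqrt{\ln N}$ for conditioned Gaussians in Bobkov's position [5]; they also describe independent work of Bizeul. Li and Linde [20] relate small-ball probabilities of norms to finite-rank approximation. Paouris, Tikhomirov and Valettas [27] use hypercontractivity to trade dilation against small-ball exponents. Our Lem. 3.3 follows the martingale strategy of [3, 26], and Appendix C refines the covariance estimate of [3]. The differences are that relative entropy replaces dimension, and that Thms. 3.4 and 3.8 allow arbitrary posteriors.

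Several other ingredients have precedents. The duality between convex-order minorants and log-concavity behind Lem. 3.2 appears in [8, 13, 32]. The matrix entropy contraction in Appendix B is known (see [7]), and our use of it is modeled on the data-processing argument of [15]. Lem. 3.5 is a density-increment argument, like those for spread families [2]. Lem. 3.6 combines a localization step [10] with halfspace depth, which was applied to Bayesian classifiers in [14].

## 7. Conclusion

When robust correctness is a convex constraint on the weights, a mean and a covariance recover the PAC-Bayesian guarantee of any posterior. The worst-case price is a factor arbitrarily close to $2$ in the loss and a factor of order $\ln k/\ln\ln k$ in the divergence. This supports the emphasis that [16] places on second-order statistics. It also shows that correlations can be an exponentially large benefit, which diagonal and Kronecker-factored estimates can lose. Which nonlinear architectures admit a similar theorem remains open.

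## A. Proof of Lem. 3.2

Let $V_1,V_2,\dots$ enumerate the maxima of finitely many affine functions with rational coefficients. Let $\mathcal C$ be the set of laws $\nu$ with finite second moment such that $\nu(V_j)\le Q(V_j)$ for all $j$. Its members are centered. They satisfy item 1, by passing first to real coefficients and then to increasing limits.

**Choice of $\nu$ and $\Sigma$.** Minimize

$$\mathrm{KL}(\nu\|N_\Sigma)+\alpha\,\mathrm{KL}(N_\Sigma\|P)\qquad\text{over }\nu\in\mathcal C,\ \Sigma\succ0 .$$

On a sublevel set, $\Sigma$ stays in a compact set of positive definite matrices, and $\nu$ has bounded second moment. So a minimizing sequence has a weakly convergent subsequence, along which the integrals of each $V_j$ converge. Relative entropy is jointly lower semicontinuous, so a minimizer $(\nu,\Sigma)$ exists. Comparing with $(Q,I)$ gives item 3.

**Covariance.** The gradient in $\Sigma$ vanishes:

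$$\Sigma^{-1}-\Sigma^{-1}C_\nu\Sigma^{-1}+\alpha(I-\Sigma^{-1})=0 .$$

Hence $C_\nu=(1-\alpha)\Sigma+\alpha\Sigma^2\succeq(1-\alpha)\Sigma$.

**Log-concavity.** Fix $\Sigma$ and put $d=\mathrm{KL}(\nu\|N_\Sigma)$. Let $d_n$ be the infimum of $\mathrm{KL}(\nu'\|N_\Sigma)$ subject to $\nu'(V_j)\le Q(V_j)+1/n$ for $j\le n$. Clearly $d_n\le d$. By the same compactness, near-minimizers of these problems have a limit point in $\mathcal C$. So $d_n\to d$.

These finitely many constraints hold strictly at $\nu$. Hence there are Lagrange multipliers $a_j\ge0$ with no duality gap. By the Gibbs variational formula, the Lagrangian at $\nu'$ equals $d_n+\mathrm{KL}(\nu'\|\nu_n)$, where

$$\nu_n\propto\exp\Big(-\sum_{j\le n}a_jV_j\Big)N_\Sigma .$$

At $\nu'=\nu$ the Lagrangian is at most $d$. Thus $\mathrm{KL}(\nu\|\nu_n)\le d-d_n\to0$.

By Pinsker's inequality, a subsequence of the log-concave functions $d\nu_n/dN_\Sigma$ converges almost everywhere to $d\nu/dN_\Sigma$. Its pointwise lower limit is a log-concave version of that density. $\square$

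## B. Proof of Lem. 3.3

We need two auxiliary lemmas. Below, $B_t$ is a standard Brownian motion in $\mathbb R^N$ with respect to a filtration $\mathcal F_t$.

**Lemma B.1.** *Let $X\sim\mu$ satisfy $X_t:=\mathbb E[X|\mathcal F_t]=\int_0^t\Gamma_u\,dB_u$ for $t\le t_0$. Let $\tau\le t_0$ be a stopping time with $\mathbb P(\tau<t_0)\le\eta/4$. Suppose that $\Gamma_t$ is symmetric with $\frac12I\preceq\Gamma_t\preceq2I$ for $t<\tau$. Then $\mathcal N(0,t_0I/16)\sqsubseteq_\eta\mu$.*

**Proof B.1.** Put $U=B_{t_0}/2$ and $Z=(B_{t_0}-B_\tau)/2$. Then $X_\tau+Z=\int_0^{t_0}\widetilde\Gamma_t\,dB_t$, with a bounded symmetric integrand satisfying $\widetilde\Gamma_t^2\succeq I/4$.

For Lipschitz convex $V$, the function $v(t,x)=\mathbb EV(x+B_{t_0-t}/2)$ is convex in $x$. Along this stochastic integral, its Itô drift is $\frac12\operatorname{tr}[\nabla^2v\,(\widetilde\Gamma_t^2-I/4)]\ge0$. As in [3, Prop. 3.2], this gives

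$$\mathbb EV(U)\le\mathbb EV(X_\tau+Z).\tag{4}$$

By monotone approximation, it suffices to treat a Lipschitz convex loss $F$. We may assume $\mu(F)\le1$. Jensen's inequality gives $F(0)\le\mu(F)$ and $\mathbb EF(X_\tau)\le\mu(F)$.

Define the gauge $\varphi(z)=\inf\{a>0:F(z/a)\le2\}$. It is sublinear and Lipschitz. Convexity along rays gives

$$\varphi\le1+F,\qquad\text{and}\qquad F(z)\le F(0)+2\varphi(z)\ \text{ if }\varphi(z)<1.\tag{5}$$

Given $\mathcal F_\tau$, the vector $Z$ is distributed as $\sqrt{1-\tau/t_0}$ times an independent copy of $U$. So $\mathbb E\varphi(Z)\le\frac\eta4\mathbb E\varphi(U)$. By (4) and (5),

$$\mathbb E\varphi(U)\le2+\tfrac\eta4\,\mathbb E\varphi(U).$$

Hence $\mathbb E\varphi(U)\le4$ and $\mathbb E\varphi(Z)\le\eta$.

The function $F_1(x)=\inf_z[F(x-z)+2\varphi(z)]$ is Lipschitz and convex. So (4) gives $\mathbb EF_1(U)\le\mu(F)+2\eta$.

Finally, for all $x$ and $z$,

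$$\min(F(x/2),1)\le\tfrac12\big[F(x-z)+2\varphi(z)+F(0)\big].$$

This is immediate if $\varphi(z)\ge1$, and otherwise follows from convexity and (5). Take the infimum over $z$, and then the expectation at $x=U$. We obtain $\mathbb E\min(F(U/2),1)\le\mu(F)+\eta$. $\square$

For $r\in(0,1)$, let $\mathcal U_rM(x)=\mathbb EM(\sqrt r\,x+\sqrt{1-r}\,g)$. The next lemma is the step that removes the dimension.

**Lemma B.2.** *Let $M$ be a symmetric-matrix-valued function with $0\preceq M\preceq I$, $\mathbb EM(g)\preceq\alpha I$ and $\mathbb E\|M(g)\|_F^2\le\kappa$, where $\alpha\in(0,1)$. If $p=\mathbb P(\|\mathcal U_rM(g)\|_2>\frac14)$ is positive, then*

$$\tfrac14\ln\tfrac1\alpha-2\le r\ln\Big(1+\frac\kappa{\alpha p}\Big).$$

**Proof B.2.** Let $R$ be a bounded, uniformly positive definite matrix function. Put $\bar R=\mathbb ER(g)$ and

$$\operatorname{Ent}R=\mathbb E\operatorname{tr}(R\ln R)-\operatorname{tr}(\bar R\ln\bar R).$$

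We first show that

$$\operatorname{Ent}(\mathcal U_rR)\le r\operatorname{Ent}R.\tag{6}$$

Let $R_t=\mathbb E[R(B_1)|B_t]$ and write $dR_t=\sum_jD_{j,t}\,dB^j_t$. Each $D_{j,t}$ is a spatial derivative of the heat extension of $R$, and hence a martingale on $[0,1)$. By Itô's formula, $E(t)=\mathbb E\operatorname{tr}(R_t\ln R_t)$ has derivative $\frac12\sum_j\mathbb E\,\mathcal I(R_t,D_{j,t})$, where

$$\mathcal I(A,D)=\int_0^\infty\operatorname{tr}\big[D(A+uI)^{-1}D(A+uI)^{-1}\big]\,du .$$

The function $\mathcal I$ is jointly convex [21, Thm. 3]. So $E'$ is nondecreasing, and $E(r)-E(0)\le r\,(E(1)-E(0))$. This is (6).

Now let $v(x)$ be a measurable choice of unit top eigenvector of $\mathcal U_rM(x)$. Define

$$\rho(x)=p^{-1}\,\mathbf 1\{\|\mathcal U_rM(x)\|_2>\tfrac14\}\,v(x)v(x)^\top,\qquad R=\rho+\varepsilon I,\qquad\varepsilon=\alpha/\kappa .$$

The mean $\bar\rho$ has trace $1$. Since $\mathcal U_r$ is self-adjoint in $L^2(P)$,

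$$\mathbb E\operatorname{tr}\big((\mathcal U_r\rho)M\big)=\mathbb E\operatorname{tr}(\rho\,\mathcal U_rM)\ge\tfrac14.\tag{7}$$

The function $\chi(x)=(x+\varepsilon)\ln(1+x/\varepsilon)-x$ is nonnegative and vanishes at $0$. It differs from $(x+\varepsilon)\ln(x+\varepsilon)$ by an affine function. Hence

$$\operatorname{Ent}R\le\mathbb E\operatorname{tr}\chi(\rho)=p\,\chi(1/p)\le\ln\big(1+1/(p\varepsilon)\big).\tag{8}$$

For $A\succ0$ and symmetric $Z$, the inequalities of Klein and of Golden–Thompson give

$$\operatorname{tr}(AZ)\le\operatorname{tr}A(\ln A-\ln\bar R)-\operatorname{tr}A+\operatorname{tr}(\bar Re^Z).$$

Take $A=\mathcal U_rR$ and $Z=aM$ with $a=\ln(1/\alpha)$, and average. This yields

$$a\,\mathbb E\operatorname{tr}\big((\mathcal U_r\rho)M\big)\le\operatorname{Ent}(\mathcal U_rR)+\mathbb E\operatorname{tr}\bar\rho\,(e^{aM}-I)+\varepsilon\,\mathbb E\operatorname{tr}(e^{aM}-I-aM).$$

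On $[0,1]$ we have $e^{ax}-1\le e^ax$ and $e^{ax}-1-ax\le e^ax^2$. So the last two terms are at most $e^a\alpha=1$ and $\varepsilon e^a\kappa=1$. Combining this with (6)–(8) proves the lemma. $\square$

**Proof 3.3.** Let $T$ be the transport map from $P$ to $\mu$. Put $X=T(B_1)$ and $M_t=I-\mathbb E[\nabla T(B_1)|\mathcal F_t]$. This is a symmetric matrix martingale with $0\preceq M_t\preceq I$. The Clark–Ocone formula gives $X_t=\int_0^t(I-M_u)\,dB_u$.

By Itô's isometry,

$$(1-\alpha)I\preceq C_\mu=\int_0^1\mathbb E(I-M_t)^2\,dt\preceq I-M_0,$$

$$\int_0^1\mathbb E\|M_t\|_F^2\,dt=\mathbb E|T(g)-g|^2\le2k .$$

The last integrand is nondecreasing. Therefore $\mathbb EM_{1/2}\preceq\alpha I$ and $\mathbb E\|M_{1/2}\|_F^2\le4k$.

Write $M_{1/2}=M(\sqrt2B_{1/2})$ and put $t_0=16/\lambda\le1/16$. Then $M_{t_0}$ has the law of $\mathcal U_{2t_0}M(g)$. Let $p=\mathbb P(\|M_{t_0}\|_2>\frac14)$. If $p>\eta/12$, Lem. B.2 would give

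$$\tfrac18\ln\tfrac1\alpha\le\tfrac14\ln\tfrac1\alpha-2<\frac{32}\lambda\ln\frac{49k}{\alpha\eta}\le\tfrac18\ln\tfrac1\alpha,$$

a contradiction. So $p\le\eta/12$.

Let $\tau=t_0\wedge\inf\{t:\|M_t\|_2\ge\frac12\}$. Doob's inequality for the submartingale $(\|M_t\|_2-\frac14)_+$ gives $\mathbb P(\tau<t_0)\le3p\le\eta/4$. Lem. B.1 completes the proof. $\square$

## C. Proof of the Second Claim of Thm. 4.1

We may assume that $Q$ has compact support, at the cost of doubling $k$. To see this, condition $Q$ on growing balls. The divergences converge, the corresponding Gaussians converge in total variation, and the expectations of every convex loss converge.

Let $\mu$ be $Q$ normalized to mean $0$ and covariance $I$. By (2), $\mathrm{KL}(\mu\|P)\le k$.

**Localization.** We use stochastic localization [10], in the form of [3, Sec. 2]. Observe $\theta_t=tX+B'_t$, where $X\sim\mu$ and $B'$ is an independent Brownian motion. The conditional law of $X$ is

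$$\mu_t\propto e^{\langle\theta_t,x\rangle-t|x|^2/2}\mu,$$

which is log-concave. For the innovation Brownian motion $B$, its mean $X_t$ and covariance $A_t$ satisfy

$$dX_t=A_t\,dB_t,\qquad dA_t=\sum_jH_{j,t}\,dB^j_t-A_t^2\,dt,$$

where $H_{j,t}=\int(x-X_t)_j(x-X_t)(x-X_t)^\top d\mu_t$.

Put $M_t=I-(1+t)A_t$ and $V_t=(1+t)^2\sum_jH_{j,t}^2$. Then $M_0=0$ and

$$dM_t=-A_tM_t\,dt-(1+t)\sum_jH_{j,t}\,dB^j_t .$$

Let $t_0=16/\lambda\le\frac12$ and $\tau=t_0\wedge\inf\{t:\|M_t\|_2\ge\frac14\}$. Up to time $\tau$, we have $\frac12I\preceq A_t\preceq\frac54I$. The third-moment bound, after rescaling, gives $\sum_jH_{j,t}^2\preceq8\|A_t\|_2^3I$. So $V_t\preceq36I$ up to time $\tau$.

**The trace of $V_t$.** Let $G_t=\mathcal N(\theta_t/(1+t),I/(1+t))$. This is the conditional law of $X$ given the same observation when the prior is $P$. The chain rule, applied to the observation path stopped at $t\wedge\tau$, gives

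$$\mathbb E\,\mathrm{KL}(\mu_{t\wedge\tau}\|G_{t\wedge\tau})\le k .$$

By (2), whenever $\|M_t\|_2\le\frac14$,

$$\mathrm{KL}(\mu_t\|G_t)\ge\tfrac12\operatorname{tr}\big(-M_t-\ln(I-M_t)\big)\ge\tfrac18\|M_t\|_F^2 .$$

Hence $\mathbb E\|M_{t\wedge\tau}\|_F^2\le8k$. Itô's formula for $\|M_t\|_F^2$ now gives

$$\mathbb E\int_0^\tau\operatorname{tr}V_t\,dt=\mathbb E\|M_\tau\|_F^2+2\,\mathbb E\int_0^\tau\operatorname{tr}(A_tM_t^2)\,dt\le18k .$$

**The exit probability.** For $\beta>0$, let $\Psi_t=\operatorname{tr}(\cosh(\beta M_t)-I)$. The matrices $A_t$ and $M_t$ commute, so the first-order drift $-\beta\operatorname{tr}(\sinh(\beta M_t)A_tM_t)$ is nonpositive.

Since $\cosh$ is convex, $\frac{\sinh x-\sinh y}{x-y}\le\frac12(\cosh x+\cosh y)$. Before time $\tau$, the second-order drift is therefore at most

$$\tfrac{\beta^2}2\operatorname{tr}(\cosh(\beta M_t)V_t)\le18\beta^2\Psi_t+\tfrac{\beta^2}2\operatorname{tr}V_t .$$

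Gronwall's inequality gives $\mathbb E\Psi_\tau\le9\beta^2k\,e^{18\beta^2t_0}$. Taking $\beta=1/(144t_0)$, we obtain

$$\mathbb P(\tau<t_0)\le\frac{9\beta^2k\,e^{\beta/8}}{\cosh(\beta/4)-1}\le Ck\,e^{-c\lambda}.$$

This is at most $\eta/4$ once $\lambda\ge C\ln(2k/\eta)$. Lem. B.1 gives $\mathcal N(0,I/\lambda)\sqsubseteq_\eta\mu$. Undoing the normalization proves the claim. $\square$
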